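\documentclass[11pt]{article}
\usepackage{times}
\usepackage{natbib}
\usepackage{bm}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\ts}{^{\sf T}}
\newcommand{\its}{^{\sf -T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\A}{{\bf A}}
\newcommand{\B}{{\bf B}}
\newcommand{\Cm}{{\bf C}}
\newcommand{\Gm}{{\bf G}}
\newcommand{\M}{{\bf M}}
\newcommand{\Sm}{{\bf S}}
\newcommand{\T}{{\bf T}}
\newcommand{\X}{{\bf X}}
\newcommand{\uv}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\bl}{{\bm \lambda}}
\newcommand{\bmu}{{\bm \mu}}
\newcommand{\bp}{{\bm \beta}}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{A short proof of the trace inequality behind the generalized Fellner-Schall method, with application to step length in Gaussian models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized Fellner-Schall update of \cite{wf} keeps smoothing parameters positive, and is an ascent direction for the Gaussian restricted likelihood, because of a strict trace inequality involving the pseudoinverse of the penalty matrix. We prove this inequality under its original hypotheses by expanding one square, with no eigen-decomposition, reparameterization or appeal to a known matrix inequality. Then, for Gaussian models with a full column rank model matrix and the residual variance held fixed: (i) we deduce the original comparison with accelerated EM for a single, separately penalized block; (ii) in the same setting we bound the overshoot near the optimum explicitly; (iii) we show that, away from stationary points, the full simultaneous update increases the restricted likelihood without step halving, however the penalties overlap.
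\end{abstract}

\section{Introduction}

The subject of this paper is the theorem that justifies the smoothing parameter update of \cite{wf}. Their update extends that of \cite{fellner} and \cite{schall}, which has roots in \cite{harville}, to terms penalized by several overlapping penalties, such as tensor product and adaptive smooths. It continues to be built upon, for example by \cite{krause} and \cite{carrizosa}.

To see what has to be proved, take the model $\y \sim N(\X\bp, {\bf I}\sigma^2)$, where $\X$ has full column rank, and give $\bp$ a zero mean, possibly improper, Gaussian prior with precision $\Sm_\lambda/\sigma^2$. Here $\Sm_\lambda = \sum_j \lambda_j \Sm_j$, the $\Sm_j$ are known non-zero positive semi-definite matrices, and the $\lambda_j$ are positive. Definite and semi-definite matrices are real and symmetric throughout. Write $\hat\bp_\lambda = (\X\ts\X + \Sm_\lambda)^{-1}\X\ts\y$, and let $\Sm_\lambda^-$ be the Moore-Penrose pseudoinverse. The update is
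\begin{equation}
\lambda_j^* = \frac{a_j}{b_j}\lambda_j, \quad \text{where} \quad
a_j = \tr(\Sm_\lambda^-\Sm_j) - \tr\{(\X\ts\X + \Sm_\lambda)^{-1}\Sm_j\}, \quad
b_j = \frac{\hat\bp_\lambda\ts\Sm_j\hat\bp_\lambda}{\sigma^2}. \label{update}
\end{equation}
If $b_j=0$ we read $\lambda_j^*$ as $\infty$; in practice the update is truncated at a preset upper limit. The method is usable only if $a_j>0$. This is the content of Wood and Fasiolo's main theorem, their Theorem 1 (we use the numbering of their arXiv version).

Their proof makes two successive eigen-decompositions, carries the pseudoinverse through both, and compares the resulting sums. \cite{sop} reach a related positivity result through the mixed model equations. The observation made here is that neither kind of preparation is needed. The classical device of completing the square applies directly to the singular matrix $\Sm_\lambda$, and displays $a_j$ as a sum of squares.

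Section \ref{sec.main} gives the proof and compares it with the alternatives. That section is all that is needed for the main theorem. Section \ref{sec.step} treats the length of the step in the Gaussian case, giving short arguments for Wood and Fasiolo's two other theorems and then removing the need for their step halving rule. Section \ref{sec.beyond} records what the main proof gives for other likelihoods and for singular Hessians.

\section{Why the update is positive and points uphill \label{sec.main}}

With $\sigma^2$ fixed, the log restricted likelihood $l_r$ satisfies \citep[see][]{wood2011}
\begin{equation}
-2l_r(\bl) = D(\bl) + \log|\X\ts\X + \Sm_\lambda| - \log|\Sm_\lambda|_+ + c, \label{lr}
\end{equation}
where $D(\bl) = \min_\beta(\|\y-\X\bp\|^2 + \bp\ts\Sm_\lambda\bp)/\sigma^2$, $|\cdot|_+$ is the determinant on the range space, and $c$ is constant. The null space of $\Sm_\lambda$ is the intersection of those of the $\Sm_j$, so it does not vary with $\bl$, and differentiation gives $2\,\partial l_r/\partial\lambda_j = a_j - b_j$.

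Theorem \ref{thm.main} below, with $\B=\X\ts\X$, gives $a_j>0$. So $\lambda_j^*>0$, and $\lambda_j^*-\lambda_j$ has the sign of $\partial l_r/\partial\lambda_j$ for every $j$. The update is therefore an ascent direction unless $\bl$ is stationary. The theorem is stated in Wood and Fasiolo's generality, in which $\Sm_\lambda$ need not be linear in $\bl$. The condition $\Sm_j\ne{\bf 0}$ is tacit in their statement: without it both traces vanish.

\begin{theorem} \label{thm.main}
Suppose that $\B$ is positive definite, that the positive semi-definite matrices $\Sm_\lambda$ have the same null space for all $\bl$, and that $\Sm_j = \partial\Sm_\lambda/\partial\lambda_j$ is positive semi-definite and non-zero. Then
$$
\tr(\Sm_\lambda^-\Sm_j) - \tr\{(\B+\Sm_\lambda)^{-1}\Sm_j\} > 0.
$$
\end{theorem}
\begin{proof}
Write $\Sm_j = \sum \x\x\ts$, a finite sum over non-zero vectors $\x$. If $\Sm_\lambda{\bf h}={\bf 0}$ then this holds for all $\bl$, and differentiating gives $\sum(\x\ts{\bf h})^2 = {\bf h}\ts\Sm_j{\bf h} = 0$. Hence each $\x$ is in the range of $\Sm_\lambda$. So $\uv = \Sm_\lambda^-\x$ and $\vv = (\B+\Sm_\lambda)^{-1}\x \neq {\bf 0}$ satisfy $\Sm_\lambda\uv = \x = (\B+\Sm_\lambda)\vv$, and
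\begin{equation}
0 < \vv\ts\B\vv + (\uv-\vv)\ts\Sm_\lambda(\uv-\vv)
= \uv\ts\Sm_\lambda\uv - 2\vv\ts\Sm_\lambda\uv + \vv\ts(\B+\Sm_\lambda)\vv
= \x\ts\uv - \x\ts\vv. \label{square}
\end{equation}
Summed over $\x$, the right hand side is the stated difference of traces.
\end{proof}

\subsection{Comparison with earlier proofs}

The proof takes two facts from linear algebra. A positive semi-definite matrix is a sum of terms $\x\x\ts$ (use the non-zero columns of a Cholesky factor), and the range of a symmetric matrix is the orthogonal complement of its null space. The alternatives known to us each need more.

\cite{wf} use the null space hypothesis in essentially the way that we do. In addition they diagonalize $\B$, rescale it to the identity, diagonalize the rescaled $\Sm_\lambda$ and separate out its zero eigenvalues. The rescaled pseudoinverse is not in general the Moore-Penrose inverse of the rescaled matrix, so one must also check that this does not alter the trace. Line (\ref{square}) replaces all of these steps.

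\citet[Theorem 2]{sop} start from a model already split into fixed and random effects, with a non-singular random effects precision matrix. They express $\lambda_j a_j$ as a trace involving the REML projection matrix and give a rank condition for its positivity. To recover Theorem \ref{thm.main} that way requires the split, together with the partitioned inverse identities that connect their trace to (\ref{update}).

A third route is to add to $\Sm_\lambda$ a small multiple of the projector onto its null space, check that the first trace is unchanged, and quote the theorem that inversion strictly reverses the order of positive definite matrices. This leaves the work to the quoted theorem, which is itself the non-singular case of (\ref{square}).

The device used in (\ref{square}) is not new. It is the usual proof of the formula $\x\ts\A^{-1}\x = \max_v (2\x\ts\vv - \vv\ts\A\vv)$ for positive definite $\A$, and closely related inequalities appear in \cite{marcus} and in the theory of parallel sums \citep{ad}. Our contribution is to notice that it handles the singularity and the strictness together, with nothing to be reduced beforehand.

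\section{The length of the step in the Gaussian case \label{sec.step}}

Throughout this section the model is that of the introduction, so that $\X$ has full column rank and $\Sm_\lambda$ is linear in $\bl$, and $\sigma^2$ is held fixed.

\subsection{Comparison with accelerated EM and with the optimum}

Suppose that one parameter, $\lambda=\lambda_j$, is updated, and that $\lambda\Sm_j$ is a separate diagonal block of $\Sm_\lambda$, of rank $k$. Then $\tr(\Sm_\lambda^-\Sm_j)=k/\lambda$. Write $a(\lambda)$ and $b(\lambda)$ for $a_j$ and $b_j$, let $\A = \X\ts\X + \sum_{i\ne j}\lambda_i\Sm_i$, and set
$$
e(\lambda) = \lambda a(\lambda) = k - \tr\{(\A/\lambda+\Sm_j)^{-1}\Sm_j\},
$$
so that $\lambda^* = e(\lambda)/b(\lambda)$. Wood and Fasiolo's accelerated EM update is the solution $\mu$ of $a(\mu)=b(\lambda)$. Their Theorem 2, which they prove by a QR decomposition and a further eigen-decomposition, is in fact a corollary of Theorem \ref{thm.main}.

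\begin{theorem} \label{thm.em}
For a single block as above, if $b(\lambda)>0$ and $\lambda$ is not stationary, then $\mu$ lies strictly between $\lambda$ and $\lambda^*$.
\end{theorem}
\begin{proof}
For $0<s<t$, apply Theorem \ref{thm.main} to $\B=(1/s-1/t)\A$ and the family $\A/t+\tau\Sm_j$ at $\tau=1$. This gives $e(s)>e(t)$. As $e$ is also positive, $a(t)=e(t)/t$ decreases from $\infty$ to $0$, so $\mu$ exists and is unique, and $\mu\ne\lambda$ by hypothesis. Finally $\lambda^*-\mu = \{e(\lambda)-e(\mu)\}/b(\lambda)$ has the sign of $\mu-\lambda$.
\end{proof}

Their Theorem 3 says that, close to the optimum, the step either does not overshoot or does so by an amount that vanishes as the sample size $n$ grows. For this we keep their coordinates. Let $\A={\bf R}\ts{\bf R}$ with $\bf R$ square, and take the eigen-decomposition ${\bf R}\its\Sm_j{\bf R}^{-1} = {\bf U}{\bm\Lambda}{\bf U}\ts$, with positive eigenvalues $\Lambda_1,\ldots,\Lambda_k$. Put ${\bf z} = {\bf U}\ts{\bf R}\its\X\ts\y/\sigma$ and $m=\min_{i\le k}z_i^2$. Completing a scalar square then replaces their comparison of growth rates.

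\begin{theorem} \label{thm.over}
For a single block as above, let $\hat\lambda\in(0,\infty)$ maximize $l_r$ and suppose that $m>0$. For all $\lambda\ne\hat\lambda$ in a neighbourhood of $\hat\lambda$, which may depend on the data,
$$
-\frac{1}{4m} < \frac{\lambda^*-\hat\lambda}{\lambda-\hat\lambda} < 1.
$$
\end{theorem}
\begin{proof}
Let $w_i=\lambda\Lambda_i/(1+\lambda\Lambda_i)$. Since $(\A+\lambda\Sm_j)^{-1} = {\bf R}^{-1}{\bf U}({\bf I}+\lambda{\bm\Lambda})^{-1}{\bf U}\ts{\bf R}\its$, we have $e=\sum(1-w_i)$ and $b=\sum z_i^2\Lambda_i/(1+\lambda\Lambda_i)^2$, with sums over $i\le k$. At $\hat\lambda$ we have $e=\hat\lambda b$, so there $\lambda^*=\hat\lambda$ and
$$
\frac{{\rm d}\lambda^*}{{\rm d}\lambda} = \frac{\hat\lambda e'-\hat\lambda^2b'}{e}
= \frac{\sum(1-w_i)(2z_i^2w_i^2-w_i)}{\sum(1-w_i)} \ge -\frac{1}{8m},
$$
because $2z^2w^2-w = \{(4z^2w-1)^2-1\}/(8z^2)$. This gives the lower bound. The rational function $a-b$ tends to $\infty$ as $\lambda\to0$, so its zeros are isolated. Near the maximum $\hat\lambda$ it therefore has the sign of $\hat\lambda-\lambda$. Hence so does $\lambda^*-\lambda$, which is the upper bound.
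\end{proof}

So either $\lambda^*$ lies between $\lambda$ and $\hat\lambda$, or it misses $\hat\lambda$ by less than $|\lambda-\hat\lambda|/(4m)$. Wood and Fasiolo's Assumption 1 is that each $z_i^2$ is of the order of a positive power of $n$. It is written in $O_p$ notation, but their proof uses it as a rate of growth, and we read it in that way. Then $m\to\infty$ in probability and their conclusion follows, without their Assumption 2 on the growth of $\lambda\Lambda_i$.

\subsection{Why step halving is not needed}

Now let all the parameters move together, with any pattern of overlap among the penalties. An ascent direction only promises improvement for short enough steps, so \cite{wf} halve the step until $l_r$ increases. Expanding another square shows that the first trial always succeeds.

The closest earlier result that we know concerns sparse Bayesian learning, where the prior precision is diagonal and (\ref{update}) is the multiplicative update going back to \cite{mackay}. \cite{balaji} show that this update is a valid step for a majorizing function, although it does not minimize it. Bounds of the type below are used by \cite{zhou} when the covariance matrix is linear in the parameters, and stepping to the far side of a level set of the bound is the majorization-equalization idea of \cite{fevotte}. What is added here is the extension to singular, overlapping penalties.

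\begin{theorem} \label{thm.full}
In the Gaussian model with $\X$ of full column rank and $\sigma^2$ fixed, let $\bl$ and $\bmu$ have finite positive entries, and evaluate $a_j$ and $b_j$ at $\bl$. Then
\begin{equation}
2\{l_r(\bmu)-l_r(\bl)\} \ge \sum_j(\mu_j-\lambda_j)(\lambda_ja_j/\mu_j-b_j). \label{bound}
\end{equation}
If $\bmu\ne\bl$ and each $\mu_j$ lies between $\lambda_j$ and $\lambda_j^*$, end points included, then $l_r(\bmu)>l_r(\bl)$.
\end{theorem}
\begin{proof}
Using $\hat\bp_\lambda$ as a trial value in the minimum that defines $D(\bmu)$ gives
\begin{equation}
D(\bmu)-D(\bl)\le\sum_j(\mu_j-\lambda_j)b_j. \label{dpart}
\end{equation}
For the determinants, take an orthonormal basis starting with the common null space of the penalties. Then $\Sm_j=\text{diag}({\bf 0},\T_j)$, and $\T_\lambda=\sum_j\lambda_j\T_j$ is positive definite. Let $\Cm$ be the Schur complement of the leading block of $\X\ts\X$, or $\X\ts\X$ itself if the null space is trivial. It is positive definite. Put $\Gm_\lambda=\T_\lambda^{-1}$ and $\M_\lambda=\Cm^{-1}+\Gm_\lambda$.

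Up to a constant factor $|\X\ts\X+\Sm_\lambda|$ equals $|\Cm+\T_\lambda| = |\Cm||\M_\lambda||\T_\lambda|$, so by (\ref{lr}), $-2l_r(\bl)$ differs from $D(\bl)+\log|\M_\lambda|$ by a constant. The trailing block of $(\X\ts\X+\Sm_\lambda)^{-1}$ is $(\Cm+\T_\lambda)^{-1} = \Gm_\lambda-\Gm_\lambda\M_\lambda^{-1}\Gm_\lambda$, so $a_j=\tr(\M_\lambda^{-1}\Gm_\lambda\T_j\Gm_\lambda)$.

With $r_j=\lambda_j/\mu_j$, the matrix
$$
\sum_j\mu_j(r_j\Gm_\lambda-\Gm_\mu)\T_j(r_j\Gm_\lambda-\Gm_\mu) = \sum_j\lambda_jr_j\Gm_\lambda\T_j\Gm_\lambda-\Gm_\mu
$$
is positive semi-definite, while $\Gm_\lambda=\sum_j\lambda_j\Gm_\lambda\T_j\Gm_\lambda$. Applying $\log t\le t-1$ to the eigenvalues of $\M_\lambda^{-1/2}\M_\mu\M_\lambda^{-1/2}$, we obtain
\begin{equation}
\log|\M_\mu|-\log|\M_\lambda| \le \tr\{\M_\lambda^{-1}(\Gm_\mu-\Gm_\lambda)\} \le \sum_j\lambda_j(r_j-1)a_j, \label{detpart}
\end{equation}
where the first inequality is strict unless $\Sm_\mu=\Sm_\lambda$. Adding (\ref{dpart}) and (\ref{detpart}) proves (\ref{bound}), strictly if $\Sm_\mu\ne\Sm_\lambda$.

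Now let each $\mu_j$ lie between $\lambda_j$ and $\lambda_j^*$. If $b_j>0$, the $j^{\rm th}$ term of (\ref{bound}) is $b_j(\mu_j-\lambda_j)(\lambda_j^*-\mu_j)/\mu_j\ge0$. If $b_j=0$ then $\mu_j\ge\lambda_j$, and the term is again non-negative. Finally, each non-zero $\mu_j-\lambda_j$ has the sign of $a_j-b_j$, so $\bmu\ne\bl$ implies $\sum_j(\mu_j-\lambda_j)(a_j-b_j)>0$. By (\ref{update}) this sum is a linear function of $\Sm_\mu-\Sm_\lambda$. Hence $\Sm_\mu\ne\Sm_\lambda$ and the increase is strict.
\end{proof}

The theorem covers the full update, its truncation at an upper limit not below the current values, and the updating of any subset of the parameters.

\section{Other likelihoods and singular Hessians \label{sec.beyond}}

For a general regular likelihood, Wood and Fasiolo replace $\X\ts\X$ in (\ref{update}) by the observed or expected Hessian, $\B$, of the negative log likelihood, and drop $\sigma^2$. Theorem \ref{thm.main} then gives positivity of the update whenever $\B$ is positive definite.

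If $\B$ is only positive semi-definite, with $\B+\Sm_\lambda$ positive definite, the equalities in (\ref{square}) still hold, so the difference of traces is non-negative. This extension is known \citep[see][\S 2.1]{krause}, and (\ref{square}) also identifies the case of equality. Since $\Sm_\lambda(\uv-\vv)=\B\vv$, both squares vanish exactly when $\B\vv={\bf 0}$. The vectors $\x$ span the range of $\Sm_j$, so the difference of traces is zero if and only if $\B(\B+\Sm_\lambda)^{-1}\Sm_j={\bf 0}$.

\section{Discussion}

The positivity of the generalized Fellner-Schall update, and with it the Gaussian ascent property and the comparison with accelerated EM, comes down to the single identity (\ref{square}). The only property of the pseudoinverse used there is that it solves $\Sm_\lambda\uv=\x$, so any generalized inverse would give the same update.

Theorem \ref{thm.full} helps to explain why step length control is so seldom needed in practice. It concerns the update of $\bl$ at fixed $\sigma^2$, and does not assert convergence of the iterates. Nor does it apply when the Hessian of the log likelihood varies with $\bl$, in which case the update neglects part of the gradient of the Laplace approximate marginal likelihood.

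\end{document}
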